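# Sharp Noise Margins for the Discrete Double-Bracket Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Cayley double-bracket iteration of Li and Feng under observations $C_k=C+\sigma_k^2I+E_k$, where the $E_k$ are arbitrary subject to $\|E_k\|_F\le\varepsilon$. We ask what becomes of its noise ball as $\varepsilon$ grows through the spectral gaps. Let $\Delta$ be the spread of the spectrum of $C$.

While $\varepsilon$ is below a fixed fraction of the smallest gap $g$, we determine the radius of the ball up to a factor $1+O(\varepsilon/g)$. It is $O(\varepsilon\sqrt{1+\log(\Delta/g)})$, and the logarithm is necessary. Once $\varepsilon$ exceeds $1/\sqrt2$ times the largest gap, the radius is of the order of the whole trace-free signal. A degree argument shows that no continuous method has a nontrivial stability estimate beyond this threshold.

In between, the iteration violates the Davis–Kahan scaling. An eigenvector separated from a dense band by a gap $G$ can be lost at noise level $\varepsilon\asymp G\sqrt{G/\Delta}$, which may be far below $G$. This threshold is sharp up to absolute constants.

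## 1 Introduction

Streaming eigendecomposition maintains an orthogonal frame $M_k$ that nearly diagonalizes a symmetric matrix $C$ seen through noisy observations. Li and Feng [1] propose a Cayley discretization of the double-bracket flow with generator $[A,\operatorname{diag}A]$ [2, 3], which ignores isotropic shifts exactly. For the remaining noise they prove input-to-state stability (ISS). With $\kappa=\Delta/g$, their bounds confine the off-diagonal residual to a ball of radius $O(\kappa^2\varepsilon)$, provided $\varepsilon\lesssim g/\kappa^2$.

Static perturbation theory suggests that much more should be true. An exact eigenbasis of one observation leaves a residual $O(\varepsilon)$, whatever the gaps. By the Davis–Kahan theorem [5], it also recovers every eigenvector whose own gap is large compared with $\varepsilon$. This leads to our question.

> *Does the noise ball really depend on the small gaps? If it does, is the damage confined to the eigenvectors that have small gaps?*

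We show that the dependence is real and that the damage spreads. Noise that can close only neighbouring gaps can, over time, build columns that mix the two ends of a band. The generator is weighted by the current diagonal, so it rotates such columns very quickly. The holonomy of that rotation can then drag an isolated eigenvector away.

**Contributions.**

1. **The noise ball below the smallest gap.** For $\varepsilon\le g/50$ the eigenbasis error is at most $5\varepsilon/g$. This gains a factor $\kappa^2$ over [1] in both the margin and the error. We also find the residual to leading order. For equally spaced eigenvalues it is asymptotic to $\frac12\varepsilon\sqrt{\log n}$ (Theorems 3.1 and 3.2).

2. **Breakdown above the largest gap.** For $\varepsilon>g_{\max}/\sqrt2$, noise can carry an exact eigenbasis to a frame whose objective is at least half the global maximum (Theorem 4.3).

3. **A topological obstruction.** The value $g_{\max}/\sqrt2$ is the exact threshold at which every continuous tracker can be steered to an arbitrary frame (Theorem 4.4 and Proposition 4.6). No continuous update rule admits a gap-free ISS bound with dimension-free gain (Corollary 4.5).

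4. **The margin of an isolated eigenvector.** Put $\varepsilon_G=\sqrt{G^3/\Delta}$. A gap $G$ withstands noise $\varepsilon_G/200$. Next to a dense band it is broken by noise $4\varepsilon_G$, however small the step size (Theorems 5.1 and 5.2). Oja's rule withstands any $\varepsilon<G/\sqrt2$.

**Scope.** We treat the exact Cayley map and worst-case bounded noise, as in the ISS theorem of [1]. The lower bounds use noise sequences designed for the given signal and initial frame.

## 2 Problem Setup and the Noise Ball

### 2.1 Observation Model

Let $C$ be real symmetric with eigenvalues $\lambda_1>\dots>\lambda_n$ and eigenbasis $U=(u_1,\dots,u_n)\in SO(n)$, where $n\ge2$. Write
$$g_i=\lambda_i-\lambda_{i+1},\quad g=\min_i g_i,\quad g_{\max}=\max_i g_i,\quad \Delta=\lambda_1-\lambda_n,\quad \kappa=\Delta/g .$$
A sequence of symmetric matrices $E_k$ is *admissible* if $\|E_k\|_F\le\varepsilon$ for all $k$.

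### 2.2 Cayley Iteration

With $\operatorname{Cay}(X)=(I-X/2)^{-1}(I+X/2)$, the iteration is
$$M_{k+1}=M_k\operatorname{Cay}(\eta\Omega_k),\qquad \Omega_k=[\tilde A_k,\operatorname{diag}\tilde A_k],\qquad \tilde A_k=M_k^\top C_kM_k. \tag{1}$$
The shift $\sigma_k^2I$ does not affect $\Omega_k$, so we set $\sigma_k=0$. Throughout, the step size in (1) satisfies
$$0<\eta\Delta^2\le 1/3 .$$
This covers the range certified in [1], which implies $\eta\Delta^2<1/(\sqrt n+2)$. Unless stated otherwise, $M_0=U$.

The spread of $C+E_k$ is at most $\tilde\Delta:=\Delta+\sqrt2\,\varepsilon$. Dropping the time index,
$$\Omega_{ij}=(\tilde A_{jj}-\tilde A_{ii})\tilde A_{ij},\qquad \|\Omega\|_F\le\tilde\Delta\,\|\operatorname{off}\tilde A\|_F,\qquad \|\Omega\|_2\le\tilde\Delta^2/2. \tag{2}$$
The last bound follows by centering the spectrum of $\tilde A$.

### 2.3 Noise Ball

For $A=M^\top CM$, let $f(M)=\frac12\|\operatorname{off}A\|_F^2$. By the Schur–Horn theorem, the maximum of $f$ is $f_{\max}=\frac12\sum_i(\lambda_i-\bar\lambda)^2$, where $\bar\lambda$ is the mean eigenvalue. The *radius of the noise ball* is
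$$r(\varepsilon)=\sup_{(E_k)\text{ admissible}}\ \limsup_{k\to\infty}\sqrt{f(M_k)} .$$

## 3 Input-to-State Stability Below the Smallest Gap

Proofs for this section are in Appendix A.

### 3.1 Eigenbasis Error

**Theorem 3.1 (Davis–Kahan Regime).** *Let $\varepsilon\le g/50$ and $\|M_0-U\|_F\le1/10$. For all admissible noise and all $k$,*
$$\|M_k-U\|_F^2\le(1-\eta g^2/8)^k\,\|M_0-U\|_F^2+20\,\varepsilon^2/g^2 .$$

### 3.2 The Radius to Leading Order

On $n\times n$ matrices define $\mathcal LX=CX-XC$ and $\mathcal P=I-\eta\mathcal L^2$. The gain of the linearized iteration is
$$\Gamma=\max_{\|X\|_F=1}\ \sum_{j\ge0}\eta\,\|\mathcal L^2\mathcal P^jX\|_F .$$

**Theorem 3.2 (Radius of the Noise Ball).** *There is an absolute constant $c>0$ such that, for $\varepsilon\le cg$,*
$$r(\varepsilon)=\frac{\Gamma\varepsilon}{\sqrt2}\,\bigl(1+O(\varepsilon/g)\bigr),\qquad 1\le\Gamma\le3+\sqrt{\tfrac12\log\kappa},$$
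*with an absolute implied constant. For equally spaced eigenvalues, $\Gamma=(1+o(1))\sqrt{\frac12\log n}$ as $n\to\infty$, uniformly in $\eta$.*

The logarithm counts time scales. The entry $(i,j)$ relaxes at rate $(\lambda_i-\lambda_j)^2$. The noise can therefore spend its whole budget on the slow entries first, and spend it again on faster entries before the slow ones decay.

## 4 Breakdown of the Noise Ball

### 4.1 Mirror Pairs

For orthonormal $v,u$, call the two columns $(v\pm u)/\sqrt2$ a *mirror pair*. We describe frames up to the order and signs of their columns, since (1) respects both.

Let $\mathcal V$ be spanned by some of the $u_i$, and let $V=(v_1,\dots,v_m)$ be an orthonormal basis of $\mathcal V$. We use two kinds of frame:

- A *free* frame has $v_1,\dots,v_m$ among its columns.
- A frame *loaded by* $u_\ell\perp\mathcal V$ has $(v_1\pm u_\ell)/\sqrt2,\ v_2,\dots,v_m$ among its columns.

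In both cases, the remaining columns must be eigenvectors of $C$ or mirror pairs of eigenvectors.

**Lemma 4.1 (Exact Reduction).** *Let $E$ be supported on $\mathcal V$, and put $\hat A=V^\top(C+E)V$. One step of (1) from a free or loaded frame changes only $V$, by*
$$V\mapsto V\operatorname{Cay}(\eta[\hat A,\hat D]).$$
*In the free case $\hat D=\operatorname{diag}\hat A$. In the loaded case, the first entry of $\hat D$ is replaced by $(\hat A_{11}+\lambda_\ell)/2$.*

*Proof.* The step multiplies $M$ on the left by $\operatorname{Cay}(\eta[C+E,\mathcal D])$. Here $\mathcal D=\sum_i\bigl(m_i^\top(C+E)m_i\bigr)m_im_i^\top$, summed over the columns of $M$.

In each mirror pair $(v\pm u)/\sqrt2$ that occurs, $u$ is an eigenvector of $C+E$. The two columns therefore have the same Rayleigh quotient $d$, the mean of those of $v$ and $u$. Together they contribute $d(vv^\top+uu^\top)$.

Thus $\mathcal D$ is $V\hat DV^\top$ plus a combination of projectors $u_iu_i^\top$ with $u_i\perp\mathcal V$. These projectors commute with $C+E$, so $[C+E,\mathcal D]=V[\hat A,\hat D]V^\top$. ∎

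### 4.2 The Ratchet

**Lemma 4.2 (Ratchet).** *Let $a<b$, and suppose $\varepsilon>g_i/\sqrt2$ for $a\le i<b$. Let a frame consist of $u_a,\dots,u_b$ together with other eigenvectors and mirror pairs of eigenvectors. Finitely many admissible steps replace $u_a,u_b$ by $(u_a\pm u_b)/\sqrt2$ and restore all other columns.*

*Proof.* Take $\mathcal V=\operatorname{span}(u_j,u_{j+1})$ with $a\le j<b$, and let $\mu=(\lambda_j+\lambda_{j+1})/2$. Making $C$ scalar on $\mathcal V$ costs $g_j/\sqrt2<\varepsilon$ in Frobenius norm. So, whatever the current basis $V$, admissible noise realizes
$$\hat A=\mu I+\begin{pmatrix}\delta&\beta\\ \beta&-\delta\end{pmatrix}$$
for all $(\delta,\beta)$ in a fixed neighbourhood of the origin.

For $j=a$ the frame is free, and $[\hat A,\hat D]_{12}=-2\delta\beta$. Each step can therefore rotate $V$ by any sufficiently small angle. A total rotation of $\pi/4$ creates the pair $(u_{a+1}\pm u_a)/\sqrt2$.

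For $j=a+1,\dots,b-1$ in turn, the frame is loaded by $u_a$, with $V=(u_j,u_{j+1})$. Taking $\delta=0$ gives $[\hat A,\hat D]_{12}=\beta(\mu-\lambda_a)/2$, and $\mu\ne\lambda_a$. A total rotation of $\pi/2$ moves $u_{j+1}$ into the pair and releases $u_j$. ∎

**Theorem 4.3 (Breakdown).** *If $\varepsilon>g_i/\sqrt2$ for $a\le i<b$, then*
$$r(\varepsilon)^2\ge\frac18\sum_{i=a}^b(\lambda_i-\lambda_{a+b-i})^2 .$$
*In particular, $\varepsilon>g_{\max}/\sqrt2$ implies $r(\varepsilon)^2\ge f_{\max}/2$. If the spectrum is also symmetric about its mean, then $r(\varepsilon)^2=f_{\max}$.*

*Proof.* Apply Lemma 4.2 to $(a,b)$, then to $(a+1,b-1)$, and so on. Then switch the noise off. The resulting frame is a fixed point, and the pair $(u_i\pm u_j)/\sqrt2$ contributes $(\lambda_i-\lambda_j)^2/4$ to $f$. This gives the first bound.

For $(a,b)=(1,n)$ and $\nu_i=\lambda_i-\bar\lambda$, the bound equals $\frac14\sum\nu_i^2-\frac14\sum\nu_i\nu_{n+1-i}$. The last sum is nonpositive by Chebyshev's sum inequality. It equals $-\sum\nu_i^2$ for a symmetric spectrum. ∎

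For the spectrum $n,n-1,\dots,1$ used in the experiments of [1], Theorems 3.2 and 4.3 give
$$r(\varepsilon)=\begin{cases}\bigl(\frac12+o(1)+O(\varepsilon)\bigr)\,\varepsilon\sqrt{\log n},&\varepsilon\le c,\\[2pt] \sqrt{n(n^2-1)/24},&\varepsilon>1/\sqrt2 .\end{cases}$$
A constant-factor increase in the noise thus takes the radius from order $\sqrt{\log n}$ to order $n^{3/2}$.

### 4.3 A Topological Obstruction

Diagonalizing each $C_k$ from scratch gives $\sqrt f\le\varepsilon/\sqrt2$, but that rule is discontinuous. We now show that continuity alone forces a breakdown.

Let $\mathcal O$ be the set of symmetric matrices with the spectrum of $C$, and let $\mathcal K$ be its convex hull. For $\Sigma\in\mathcal O$, obtain $\Sigma^{(i)}\in\mathcal K$ by replacing $\lambda_i$ and $\lambda_{i+1}$ with their mean. It commutes with $\Sigma$, and $\|\Sigma^{(i)}-\Sigma\|_F=g_i/\sqrt2$.

A signal *drifts at rate $\rho$* if $\Sigma_0=C$ and each $\Sigma_{k+1}$ is the conjugate of $\Sigma_k$ by a plane rotation of angle at most $\rho$.

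**Theorem 4.4 (Every Continuous Tracker Can Be Steered).** *Let $\rho>0$ and $T=\binom n2\lceil\pi/\rho\rceil$, and let $\Psi:\mathcal K^T\to O(n)$ be continuous. For every $A_\star\in\mathcal O$ there are a signal $\Sigma_0,\dots,\Sigma_T$ drifting at rate $\rho$ and observations $C_k=\Sigma_k^{(i_k)}$ such that*
$$M^\top\Sigma_TM=A_\star,\qquad M=\Psi(C_0,\dots,C_{T-1}).$$

The noise here has norm at most $g_{\max}/\sqrt2$, and the drift is arbitrarily slow. The tracker may know $C$ and remember every observation. Since any ISS estimate tolerates slow drift, the theorem also constrains methods with a fixed signal.

**Corollary 4.5 (No Gap-Free ISS).** *Let $\varepsilon\ge g_{\max}/\sqrt2$. Consider any rule $M_{k+1}=M_k\Phi(M_k^\top C_kM_k)$ with $\Phi$ continuous and orthogonal-valued. Suppose there are $r'>r\ge0$ and $\beta_k\to0$ such that, for all admissible noise,*
$$\sqrt{f(M_0)}\le r'\quad\Longrightarrow\quad\sqrt{f(M_k)}\le\beta_k+r\ \text{ for all }k .$$
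*Then $r^2\ge f_{\max}$.*

This class contains (1), Cayley steps of Brockett's flow [4], and the QR-Oja rule $M_{k+1}=\operatorname{qf}((I+\eta C_k)M_k)$ with small $\eta$. Here $\operatorname{qf}$ is the orthogonal QR factor. The last example shows that the threshold is exact.

**Proposition 4.6 (Sharpness).** *Let $\varepsilon<g_p/\sqrt2$. For sufficiently small $\eta$, and then sufficiently small drift rate $\rho\ge0$, run QR-Oja from $U$ under any admissible noise. The span of its first $p$ columns always has all principal angles less than $\pi/4$ with the leading $p$-dimensional eigenspace of the signal.*

These three statements are proved in Appendix B.

## 5 Isolated Eigenvectors: Failure of the Davis–Kahan Scaling

Fix a gap $G=g_p$, with no assumption on the other gaps, and set
$$\boxed{\ \varepsilon_G=G\sqrt{G/\Delta}.\ }$$

### 5.1 A Guaranteed Margin

Let $\Theta_k$ denote the principal angles between $\operatorname{span}(u_1,\dots,u_p)$ and the span of the first $p$ columns of $M_k$.

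**Theorem 5.1 (Protection of a Gap).** *Suppose $\varepsilon\le\varepsilon_G/200$ and $\eta\Delta^2\le\sqrt{G/\Delta}$. For all admissible noise and all $k$,*
$$\|\sin\Theta_k\|_F\le8\,\varepsilon/\varepsilon_G .$$

The proof is in Appendix C. If $G$ is the largest gap, then $G\ge\Delta/(n-1)$, so every step size certified in [1] meets the condition on $\eta$.

### 5.2 A Matching Instability

**Theorem 5.2 (Loss of an Isolated Eigenvector).** *Let $G=g_1$. Suppose $\varepsilon\ge4\varepsilon_G$ and $g_i\le\varepsilon/4$ for all $i\ge2$. There is admissible noise such that, for all large $k$, every column $m$ of $M_k$ satisfies*
$$\langle m,u_1\rangle^2\le1/2 .$$

At $\varepsilon=4\varepsilon_G$ we have $\varepsilon/G=4\sqrt{G/\Delta}$, which can be arbitrarily small. The leading eigenvector of every observation is then close to $u_1$, yet no column of the iterate is. With an equally spaced band, $\varepsilon/G$ can be of order $n^{-1/3}$.

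*Proof.* If $\varepsilon>G/\sqrt2$, apply Lemma 4.2 to $(a,b)=(1,2)$ and switch the noise off. Otherwise $4\varepsilon_G\le G/\sqrt2$, so $\Delta\ge32G$. Since the other gaps are smaller than $G$, we have $n\ge4$.

**Step 1 (Loading).** Use Lemma 4.2 to create the pair $(u_3\pm u_n)/\sqrt2$. The frame is now loaded by $u_n$, with $V=(u_3,u_1,u_2)$. As $V$ evolves, write
$$z=V^\top u_1=(s,y)\in\mathbb R\times\mathbb R^2 .$$
Initially $s=0$ and $y=(1,0)$.

**Step 2 (Available controls).** From now on, use noise of the form
$$E=g_2\,u_3u_3^\top+V\begin{pmatrix}0&e^\top\\ e&0\end{pmatrix}V^\top,\qquad e\in\mathbb R^2,\quad|e|\le2\varepsilon_G .$$
It is admissible because $\|E\|_F\le\varepsilon/4+2\sqrt2\,\varepsilon_G\le\varepsilon$. With $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, Lemma 4.1 gives
$$\hat A=\lambda_2I+Gzz^\top+\begin{pmatrix}0&e^\top\\ e&0\end{pmatrix},\qquad \hat\Omega:=[\hat A,\hat D]=\begin{pmatrix}0&w^\top\\ -w&\omega J\end{pmatrix}.$$
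The entries are
$$\omega=G^2y_1y_2(y_2^2-y_1^2),\qquad w_j=b_j(Gsy_j+e_j),$$
where
$$b_j=\lambda_2+Gy_j^2-\tfrac12(\lambda_2+Gs^2+\lambda_n)\ge\tfrac12(\Delta-2G)\ge\Delta/3 .$$
Note that $|\omega|\le G^2/4$.

Put $s_\star=\sqrt{G/\Delta}$, so that $Gs_\star=\varepsilon_G$. Whenever $|s|\le s_\star$, a suitable $e$ realizes any $w$ with
$$|w|\le\frac{\Delta\varepsilon_G}{3}=\frac{G^2}{3s_\star}. \tag{3}$$
The next value $z^+=\operatorname{Cay}(\eta\hat\Omega)^\top z$ is the unique solution of
$$z^+-z=-\tfrac\eta2\,\hat\Omega\,(z+z^+). \tag{4}$$

**Step 3 (Tilting).** While $y_2=0$ we have $\omega=0$. A control $w=(w_1,0)$ then rotates the first two coordinates of $z$ by any sufficiently small angle. In finitely many steps we raise $s$ from $0$ to $s_\star$.

**Step 4 (Spinning).** Let $z=(s_\star,y)$. Choose any $y^+$ with $|y^+|=|y|$ and $|y^+-y|\le\eta G^2/12$, and set
$$w=\frac{y^+-y}{\eta s_\star}+\frac{\omega}{2s_\star}\,J(y+y^+).$$
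Then $z^+=(s_\star,y^+)$ satisfies the last two equations of (4). It also satisfies the first, because both terms of $w$ are orthogonal to $y+y^+$. Moreover $|w|\le(\frac1{12}+\frac14)G^2/s_\star$, so (3) holds.

We can therefore move $y$ to any point of its circle and hold it there. Hold it at $y_1=y_2$. The squared overlaps of the columns with $u_1$ are then $(1-s_\star^2)/2$ twice, $s_\star^2/2$ twice, and zero otherwise. ∎

**Remark 5.3 (Mechanism).** In Step 4 the vector $v_1$ circles the axis $u_1$ at latitude about $\varepsilon/G$. Its speed can reach order $\Delta\varepsilon$, because loading has separated its diagonal entry from the other two by order $\Delta$. As with a Foucault pendulum, the frame $(v_2,v_3)$ precesses at the product of these quantities, $\Delta\varepsilon^2/G$. The restoring rate is of order $G^2$, and the two balance at $\varepsilon\asymp\varepsilon_G$.

**Remark 5.4 (Random Initialization).** By the entrywise formula in (2), one admissible step moves any frame sufficiently close to an eigenbasis exactly onto it. For the step sizes certified in [1], the noiseless iteration converges to an eigenbasis from Haar-almost every $M_0$, by the discrete global convergence theorem of that paper. For those step sizes, the constructions of Theorems 4.3 and 5.2 therefore work from almost every start, with noise depending on $M_0$.

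## 6 Conclusion and Limitations

When all gaps are large compared with the noise, the double-bracket iteration attains the Davis–Kahan error and loses only a factor $\sqrt{\log\kappa}$ in the residual. When the noise can close every gap, its noise ball breaks down, and no continuous rule avoids this. The loss of an isolated eigenvector at noise level $G\sqrt{G/\Delta}$ is an additional weakness, which Oja's rule does not share.

**Limitations.** The lower bounds steer along exactly symmetric frames and say nothing about how often random noise would produce similar excursions. Theorem 5.2 needs a dense band, and hence a large dimension. The constants $1/50$, $1/200$ and $4$ are not optimized. The upper bounds measure noise in the Frobenius norm, and we do not determine $r(\varepsilon)$ for every intermediate spectrum.

## Related Works

**Double-Bracket Flows.** The flow with a fixed diagonal is Brockett's [4]. The state-dependent version goes back to Chu and Driessel [2] and to Wegner [3]. The closest work is [1], from which we take the iteration, the noise model and the ISS viewpoint. We know of no earlier lower bound on the noise ball of this iteration, and no earlier stability bound for it when the noise exceeds the smallest gap.

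**Noisy Eigensolvers.** For the power method and its accelerated form, the tolerable adversarial noise is linear in the relevant gap [6, 7, 8], and [8] proves its conditions tight. Theorems 5.1 and 5.2 give a different exponent for (1). Gap-free guarantees are known for stochastic streaming PCA [9, 10] and for the residual of static randomized joint diagonalization [11]. Corollary 4.5 concerns a full basis under persistent worst-case noise, which those results do not address.

**Obstructions to Continuity.** It is classical that eigenvectors cannot be chosen continuously through a degeneracy [12]. See [13] for a computability version and [14] for related obstructions to canonicalization. Theorem 4.4 is a quantitative streaming statement: the signal always has simple spectrum and only one gap is closed at a time, yet the error becomes maximal. The gallery manifold in its proof, and the degree of its endpoint map, are due to Bott and Samelson [15].

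**Maximal Regularity and Geometric Phases.** The unboundedness of $\Gamma$ is a finite-dimensional form of the failure of maximal regularity in the supremum norm [16]. Our upper bound on $\Gamma$ is a standard square-function argument. The holonomy in Remark 5.3 is the geometric phase of [17, 18].

## Appendix A: Proofs Below the Smallest Gap

Change coordinates so that $U=I$ and $C$ is diagonal. Norms without subscripts are Frobenius norms, and $\lesssim$ hides absolute constants. Set
$$x=\|M-I\|,\qquad Y=\mathcal LM=M(A-C),\qquad Z=\tilde A-C,\qquad z=\|Z\| .$$
Then $MZ=Y+EM$, so $\bigl|z-\|Y\|\bigr|\le\varepsilon$.

### A.1 Semilinear Form of the Iteration

**Lemma A.1.** *If $\varepsilon\le g/50$ and $x\le1/10$, one step of (1) reads*
$$M^+=M-\eta\,\mathcal L(Y+EM)+\eta H, \tag{5}$$
*where $\operatorname{tr}H\ge z^2/4-\varepsilon^2$ and $\|H\|\le4(z^2+\varepsilon^2)$.*

*Proof.* We have $\Omega=[C+Z,\,C+\operatorname{diag}Z]=-\mathcal LZ+[Z,\operatorname{diag}Z]$. The Leibniz rule gives $M\mathcal LZ=\mathcal L(MZ)-YZ$. Also $\operatorname{Cay}(X)=I+X+\frac12X^2(I-X/2)^{-1}$. Hence (5) holds with
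$$H=YZ+M[Z,\operatorname{diag}Z]+\tfrac\eta2M\Omega^2(I-\tfrac\eta2\Omega)^{-1}.$$
We bound the three terms in turn.

- The first has norm at most $(z+\varepsilon)z$. Its trace is $\operatorname{tr}(MZ^2)-\operatorname{tr}(EMZ)\ge(1-x)z^2-\varepsilon z$.
- The second has norm at most $2z^2$. Commutators are traceless, so its trace is at most $2xz^2$ in absolute value.
- The third has norm and absolute trace at most $\frac\eta2\|\Omega\|^2\le\frac\eta2\tilde\Delta^2z^2\le z^2/5$. Here we used (2) and $\|(I-\frac\eta2\Omega)^{-1}\|_2\le1$.

Summing gives the norm bound, and $\operatorname{tr}H\ge z^2/2-\varepsilon z\ge z^2/4-\varepsilon^2$. ∎

### A.2 Proof of Theorem 3.1

Assume $x_k\le1/10$. Since $x^2=2n-2\operatorname{tr}M$ and $\operatorname{tr}\mathcal LX=0$, Lemma A.1 gives
$$x_{k+1}^2\le x_k^2-\tfrac\eta2z_k^2+2\eta\varepsilon^2. \tag{6}$$
The diagonal entries of $M$ lie in $[0,1]$, so
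$$\|Y\|^2\ge g^2\sum_i(1-M_{ii}^2)\ge g^2\sum_i(1-M_{ii})=g^2x^2/2 .$$
Thus $z^2\ge\|Y\|^2/2-\varepsilon^2\ge g^2x^2/4-\varepsilon^2$, and
$$x_{k+1}^2\le(1-\eta g^2/8)\,x_k^2+\tfrac52\eta\varepsilon^2 .$$
The fixed point of this recursion is $20\varepsilon^2/g^2<1/100$. The assumption therefore propagates, and iterating proves the theorem. ∎

### A.3 Proof of Theorem 3.2

**Step 1 (Linear response).** The maps $\mathcal L$ and $\mathcal P$ act entrywise and are self-adjoint. By duality,
$$\Bigl\|\sum_j\eta\mathcal L^2\mathcal P^jF_j\Bigr\|\le\Gamma\sup_j\|F_j\|. \tag{7}$$
Put $Y_k^{\rm lin}=-\sum_{j<k}\eta\mathcal L^2\mathcal P^jE_{k-1-j}$. We claim that
$$\sup_{(E_k)}\ \limsup_k\|Y^{\rm lin}_k\|=\Gamma\varepsilon. \tag{8}$$
The upper bound is (7).

For the lower bound, the sum defining $\Gamma$ depends only on the numbers $X_{ab}^2+X_{ba}^2$, so it has a symmetric maximizer $X$. On a time window ending at $k$, choose $E_{k-1-j}=\varepsilon\mathcal L^2\mathcal P^jX/\|\mathcal L^2\mathcal P^jX\|$. Use consecutive windows of growing length. At their endpoints $|\langle X,Y_k^{\rm lin}\rangle|\to\Gamma\varepsilon$, which proves (8).

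Taking $X$ supported on one off-diagonal entry shows $\Gamma\ge1$.

**Step 2 (Nonlinear remainder).** Take $c\le1/50$, so that $x_k\le5\varepsilon/g$ by Theorem 3.1. Applying $\mathcal L$ to (5) and using $Y_0=0$ gives
$$Y_k=-\sum_{j<k}\eta\mathcal L^2\mathcal P^j(E_{k-1-j}M_{k-1-j})+R_k,\qquad R_k=\sum_{j<k}\eta\mathcal L\mathcal P^jH_{k-1-j}. \tag{9}$$
Let $t_j=\eta(j+1)$. For $g\le\omega\le\Delta$ we have $(1-\eta\omega^2)^j\le\frac32e^{-\omega^2t_j}$. Combined with $\omega e^{-\omega^2t/2}\le(et)^{-1/2}$, this yields
$$\|\mathcal L\mathcal P^j\|_{F\to F}\le t_j^{-1/2}e^{-g^2t_j/2}.$$

We need two bounds on $H$. First, with $y=\varepsilon+\sup_k\|Y_k\|<\infty$, Lemma A.1 gives $\|H_k\|\le8y^2$. Second, summing (6) over any $\lceil1/(\eta g^2)\rceil$ consecutive steps gives $\eta\sum z_k^2\lesssim\varepsilon^2/g^2$. Consequently
$$\sum_{j<k}\eta\,e^{-g^2t_j/2}\|H_{k-1-j}\|\lesssim\varepsilon^2/g^2 .$$
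Use the first bound for $t_j\le t$ and the second for $t_j>t$, with $\sqrt t=\varepsilon/(gy)$. This gives
$$\|R_k\|\lesssim y^2\sqrt t+\frac{\varepsilon^2}{g^2\sqrt t}\lesssim\frac{y\varepsilon}g .$$

By (7) and (9), $y\le\varepsilon+\Gamma\varepsilon+O(y\varepsilon/g)$. Hence $y\le4\Gamma\varepsilon$ when $c$ is small. Since $\|E_kM_k-E_k\|\le5\varepsilon^2/g$, we conclude that $\|Y_k-Y_k^{\rm lin}\|\lesssim\Gamma\varepsilon^2/g$.

Finally, $\operatorname{diag}Y=0$, so $\operatorname{diag}(A-C)=\operatorname{diag}((M-I)^\top Y)$ has norm at most $x\|Y\|$. As $\|A-C\|=\|Y\|$, this gives $\bigl|\sqrt{2f}-\|Y\|\bigr|\lesssim\Gamma\varepsilon^2/g$. Together with (8), the formula for $r(\varepsilon)$ follows.

**Step 3 (Upper bound on $\Gamma$).** For $\|X\|=1$, put $a_j=\eta\|\mathcal L^2\mathcal P^jX\|$.

Indices with $t_j\le\Delta^{-2}$ contribute at most $1$, since $a_j\le\eta\Delta^2$. Indices with $t_j\ge g^{-2}$ contribute at most $3/2$, since there $a_j\le\frac32\eta g^2e^{-g^2t_j}$.

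The remaining indices satisfy $j\ge3$ and $\sum1/j\le1+2\log\kappa$. For $0<q\le1/3$,
$$\sum_jj\,q^2(1-q)^{2j}=\frac{(1-q)^2}{(2-q)^2}\le\frac14 ,$$
so $\sum_jja_j^2\le1/4$. By Cauchy–Schwarz, these indices contribute at most $\frac12\sqrt{1+2\log\kappa}$. The total is at most $3+\sqrt{\frac12\log\kappa}$.

**Step 4 (Equal spacing).** Now $\kappa=n-1$. Let $h_n=\sum_{m<n}1/m$. Take $X_{1,m+1}^2=1/(mh_n)$ for $1\le m<n$, with all other entries zero. With $\zeta=g\sqrt{\eta j}$,
$$h_n\,j^2a_j^2=\sum_{m<n}\zeta\,(m\zeta)^3\Bigl(1-\frac{(m\zeta)^2}{j}\Bigr)^{2j}.$$
Restrict to $L/\Delta^2\le\eta j\le1/(Lg^2)$. In this range $\zeta\le L^{-1/2}$, $(n-1)\zeta\ge L^{1/2}$ and $j\ge3L$. Comparison with Riemann sums on bounded intervals shows that the right side is at least
$$\int_0^\infty s^3e^{-2s^2}\,ds-o(1)=\tfrac18-o(1)$$
as $L\to\infty$, uniformly over the range.

Take $L=\log n$. Over this range $\sum1/j=(2-o(1))\log n$. Therefore
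$$\Gamma\ge\frac{(2-o(1))\log n}{\sqrt{8h_n}}=(1-o(1))\sqrt{\tfrac12\log n}.\qquad∎$$

## Appendix B: Proofs for the Topological Obstruction

We use the mod 2 degree of a continuous map from a closed manifold to a connected closed manifold of the same dimension. It is a homotopy invariant, and it vanishes for maps that are not onto. For smooth maps it equals the parity of the number of preimages of a regular value.

### B.1 The Gallery Manifold

Identify $\Sigma\in\mathcal O$ with its flag of leading eigenspaces. Then $\mathcal O$ is the real flag manifold, which is connected and has dimension $N=\binom n2$. Consider the word
$$(\ell_1,\dots,\ell_N)=(n-1,\dots,1)(n-1,\dots,2)\cdots(n-1).$$
A *gallery* is a sequence $F_0=C,F_1,\dots,F_N$ in $\mathcal O$ in which the flags $F_{j-1}$ and $F_j$ agree except possibly in dimension $\ell_j$.

Equivalently, $F_j$ arises from $F_{j-1}$ by rotating the plane of its eigenvectors $\ell_j$ and $\ell_j+1$, through an angle defined modulo $\pi$. Galleries form an iterated circle bundle $\mathcal B$, a closed manifold of dimension $N$.

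**Lemma B.1 (Bott–Samelson).** *The endpoint map $F_N:\mathcal B\to\mathcal O$ has mod 2 degree one.*

*Proof.* Let $V_\bullet$ be the flag of $C$. Let $W_\bullet$ be transverse to it, meaning that $V_i\cap W_{n-i}=0$ for all $i$. We show that exactly one gallery ends at $W_\bullet$.

After the first block of the word, the flag $V'_\bullet$ satisfies $V_i'\supset V_{i-1}$. The letter $1$ does not occur again, so $V_1'=W_1$. This forces $V_i'=V_{i-1}+W_1$, and that choice does define a valid first block. The rest of the gallery solves the same problem for two transverse flags in $\mathbb R^n/W_1$, so the claim follows by induction.

Transverse flags form a nonempty open set. By Sard's theorem this set contains a regular value. ∎

### B.2 Proof of Theorem 4.4

Given a gallery $b\in\mathcal B$, rotate the signal from $F_{j-1}$ to $F_j$ in $\lceil\pi/\rho\rceil$ equal steps, for each $j$ in turn. During phase $j$ present the observation $C_k=\Sigma_k^{(\ell_j)}$. This matrix is scalar on the rotating plane, so it equals $F_{j-1}^{(\ell_j)}$. The observations $C_k(b)$ are therefore continuous functions of $b$, although the rotation angles need not be.

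For $t\in[0,1]$, put
$$M_t(b)=\Psi\bigl(((1-t)C+tC_k(b))_{k<T}\bigr),\qquad \Xi_t(b)=M_t(b)^\top F_N(b)\,M_t(b).$$
This is a homotopy of maps $\mathcal B\to\mathcal O$. At $t=0$ the matrix $M_t(b)$ does not depend on $b$. So $\Xi_0$ is the endpoint map followed by a diffeomorphism of $\mathcal O$. By Lemma B.1, $\Xi_1$ has degree one and is onto. ∎

### B.3 Proof of Corollary 4.5

Fix $s\in(r,r']$ and choose $m\ge1$ with $\beta_m+r<s$. Let $\mathcal S=\{A\in\mathcal O:\frac12\|\operatorname{off}A\|_F^2\le s^2\}$.

Under the admissible constant observation $C^{(i)}$, the matrix $A=M^\top CM$ evolves by
$$A\mapsto\Phi(A^{(i)})^\top A\,\Phi(A^{(i)}).$$
By hypothesis, the $m$-th iterate of each of these $n-1$ maps sends $\mathcal S$ into the sublevel set at height $(\beta_m+r)^2<s^2$. For small $\rho$, a subsequent conjugation by any rotation of angle at most $\rho$ still lands in $\mathcal S$.

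Let $\Psi$ start at $U$ and run $m$ steps of the rule on each observation. In any scenario of Theorem 4.4, the matrix $M^\top\Sigma_kM$ undergoes exactly these operations, so it stays in $\mathcal S$. The theorem then gives $\mathcal S=\mathcal O$, that is, $s^2\ge f_{\max}$. Let $s\downarrow r$. ∎

### B.4 Proof of Proposition 4.6

Let $J$ equal $+I$ on the leading $p$-dimensional eigenspace of the current signal and $-I$ on its complement. Let $\alpha$ be the smallest eigenvalue of the compression of $C_k$ to the first space. Let $\beta$ be the largest eigenvalue of its compression to the second. Then $\alpha-\beta\ge g_p-\sqrt2\,\varepsilon>0$.

For $v^+=(I+\eta C_k)v$, expansion gives
$$v^{+\top}Jv^+\ge\bigl(1+\eta(\alpha+\beta)\bigr)\,v^\top Jv+\eta\bigl(\alpha-\beta-\eta\|C_k\|_2^2\bigr)|v|^2 .$$
For small $\eta$ there is thus a uniform $\gamma>0$ such that $v^\top Jv\ge0$ implies $v^{+\top}Jv^+\ge\gamma|v^+|^2$. A drift step changes $J$ by at most $2\rho$ in operator norm.

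The span of the first $p$ columns evolves by multiplication with $I+\eta C_k$. If $2\rho<\gamma$, the form $J$ therefore stays positive definite on it, which is the claim. ∎

## Appendix C: Proof of Theorem 5.1

Partition matrices after the index $p$, with blocks labelled $+$ and $-$. Put $B=A_{+-}$, and define the trace deficit
$$\tau=\sum_{i\le p}(\lambda_i-A_{ii})\ge0 .$$
Norms without subscripts are again Frobenius norms.

### C.1 Static Estimates

**Lemma C.1.** *Suppose $\tau<G/2$. Then:*

1. $G\|\sin\Theta\|^2\le\tau$;
2. $A_{++}\succeq(\lambda_p-\tau)I$ *and* $A_{--}\preceq(\lambda_{p+1}+\tau)I$;
3. $\|B\|^2\ge(G-2\tau)\,\tau$.

*Proof.* Let $w_a=\sum_{i\le p}\langle u_a,m_i\rangle^2$ and $s=\|\sin\Theta\|$. Then $s^2=\sum_{a>p}w_a=\sum_{a\le p}(1-w_a)$. Hence
$$\tau=\sum_{a\le p}\lambda_a(1-w_a)-\sum_{a>p}\lambda_aw_a\ge Gs^2,$$
which is (1).

By interlacing, the eigenvalues $\mu_1\ge\dots\ge\mu_p$ of $A_{++}$ satisfy $\mu_i\le\lambda_i$. The differences sum to $\tau$, so $\mu_p\ge\lambda_p-\tau$. The argument for $A_{--}$ is the same, and (2) follows.

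Let $\Pi$ be the leading rank-$p$ spectral projector of $A$. It satisfies $\operatorname{tr}\Pi_{--}=\operatorname{tr}(I-\Pi_{++})=s^2$ and $\|\Pi_{+-}\|\le s$. By (2),
$$\tau=\operatorname{tr}(A\Pi)-\operatorname{tr}A_{++}\le-(G-2\tau)s^2+2s\|B\|\le\frac{\|B\|^2}{G-2\tau}.\qquad∎$$

### C.2 One Cayley Step

Shift $C$ so that $\|A\|_2=\Delta/2$. Let $Q$ project onto the first $p$ coordinates, and put $X=\eta\Omega/2$ and $K=(I-X)^{-1}$. The rotation $R=K(I+X)$ satisfies $RQR^\top-Q=\eta K[\Omega,Q]K^\top$. Consequently
$$\tau^+-\tau=-2\eta\,\langle(K^\top AK)_{+-},\,S\rangle, \tag{10}$$
where
$$S_{ij}=b_{ij}\tilde B_{ij},\qquad \tilde B=\tilde A_{+-},\qquad b_{ij}=\tilde A_{ii}-\tilde A_{jj}\qquad(i\le p<j).$$

Now expand
$$[Q,K^\top AK]=[Q,K^\top]AK+K^\top[Q,A]K+K^\top A[Q,K].$$
We have $[Q,K]=K[Q,X]K$, $\|K\|_2\le1$ and $\|K-I\|_2\le\|X\|_2$. Also $\|[Q,W]\|=\sqrt2\,\|W_{+-}\|$ whenever $W$ is symmetric or skew. It follows that
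$$\|(K^\top AK)_{+-}-B\|\le\eta\|\Omega\|_2\|B\|+\tfrac12\eta\Delta\|S\|. \tag{11}$$

### C.3 The Recursion

Assume $\tau\le G/40$. Since $\varepsilon\le G/200$, part (2) of Lemma C.1 and the bounds of Section 2.2 give
$$0.94\,G\le b_{ij}\le1.01\,\Delta,\qquad \eta\|\Omega\|_2\le0.52\min\{1/3,\sqrt{G/\Delta}\}.$$
Let $h^2=\langle\tilde B,S\rangle=\sum b_{ij}\tilde B_{ij}^2$. Then
$$\|S\|\le\sqrt{1.01\Delta}\;h,\qquad\|\tilde B-B\|\le\frac{\varepsilon}{\sqrt2},\qquad\|B\|\le\frac{h}{\sqrt{0.94G}}+\frac{\varepsilon}{\sqrt2}.$$
Substituting these into (11) gives
$$\langle(K^\top AK)_{+-},S\rangle\ge(1-0.54-0.17)\,h^2-\varepsilon\sqrt\Delta\,h\ge\tfrac18h^2-2\Delta\varepsilon^2 .$$
By part (3) of Lemma C.1,
$$h^2\ge0.47\,G\,(\|B\|^2-\varepsilon^2)\ge0.4\,G^2\tau-\Delta\varepsilon^2 .$$
Hence (10) becomes
$$\tau^+\le(1-\eta G^2/10)\,\tau+5\eta\Delta\varepsilon^2 .$$

The fixed point of this recursion is $50\Delta\varepsilon^2/G^2=50\,G\,(\varepsilon/\varepsilon_G)^2$, which is less than $G/40$. Since $\tau_0=0$, induction gives $\tau_k\le50\,G\,(\varepsilon/\varepsilon_G)^2$ for all $k$. Part (1) of Lemma C.1 then yields $\|\sin\Theta_k\|\le8\varepsilon/\varepsilon_G$. ∎
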